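# How many inner simulations does an American option need? Scenario selection by last passage times

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G40, 65C05, 68Q17, 91G60.

*Key words and phrases.* American options, nested Monte Carlo simulation, optimal stopping, policy iteration, scenario selection.

**Abstract**

Bender, Kolodko & Schoenmakers [3] reduce the number of inner simulations in a nested Monte Carlo method by discarding exercise dates on the basis of closed form pre-information. We ask how far this number can be reduced without any pre-information. Consider a cashflow with values in $[0,1]$, driven by an arbitrary Markov chain that can be restarted from any simulated state. We show that its American price can be estimated to additive error $\varepsilon$, with probability at least $2/3$, from $\exp(\log^{O(1)}(1/\varepsilon))$ trajectories in total. This bound depends neither on the number of exercise dates nor on the state space. Each trajectory is restarted at no more than one date, the last at which the cashflow reaches a random level. Conversely, a method that observes only simulated cashflows, and whose budget does not depend on the number of dates, needs $\exp(\Omega(\log^2(1/\varepsilon)))$ trajectories.

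## 1 Introduction

Nested simulation is a generic way to price American options on many underlyings. The policy iteration of Kolodko & Schoenmakers [12], for example, needs neither basis functions nor transition densities. Its drawback is that inner simulations are started at every date of every trajectory until exercise. With $k$ dates, each level of nesting can multiply the number of trajectories by a factor of order $k$. Bender, Kolodko & Schoenmakers [3] proposed to skip the dates that are ruled out by closed form approximations of European prices; see also Broadie & Cao [4]. In the examples of [3] only 1.0 to 1.4 dates per trajectory remain on average. This suggests a general question. Can the dates always be selected, without closed forms, so that the number of trajectories needed for a given accuracy stays bounded as $k$ grows?

The general guarantees known to us do not answer it. Chen & Goldberg [6] obtain accuracy $\varepsilon$ for cashflows in $[0,1]$ from $\exp(O(\varepsilon^{-2}))\,k^{O(1/\varepsilon)}$ trajectories. AmaniHamedani et al. [1] obtain relative accuracy from stronger oracles, again at a cost that grows with $k$. Cetin, Chen & Goldberg [5] treat packing problems with a number of trajectories per decision that is independent of $k$, but their error $\varepsilon k$ is too large for a single exercise right. In reinforcement learning the analogous question has been studied with bounds that depend on the number of states, see Wang et al. [13].

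In this paper we answer the question affirmatively for bounded cashflows, and we show that the required number of trajectories is quasi-polynomial in $1/\varepsilon$. The dates are selected in hindsight, as last passage times of the cashflow. This yields samples from a Green kernel that represents the Snell envelope, in the spirit of Chung's last exit formula [7]. The main difficulty is then to evaluate a policy from this kernel alone, since we cannot afford to follow a policy from date to date. For finite symmetric matrices a related inversion problem was solved by Jambulapati, Shiragur & Sidford [11]. Our chain is not reversible and its state space is arbitrary, so we use a different argument.

These are complexity results. The exponent in the upper bound is large, the two exponents do not match, and we make no claim of practical efficiency.

Section 2 fixes the simulation model and states the main theorem. We introduce the selection rule in Section 3.1, the policy iteration in Section 3.2 and the Monte Carlo algorithm in Section 3.3. Section 4 contains the lower bound and shows that exercising, unlike pricing, can require of order $k$ inner simulations. Two proofs are given in the Appendices.

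## 2 Optimal stopping and inner simulations

Let $(X(i):0\le i\le k)$ be a Markov chain on a measurable space with a deterministic starting point. The state may contain the whole history. A *node* is a pair of a date and a state, and $x_0$ is the initial node. Let $\Pi$ be the transition kernel on nodes, with $\Pi(x,\cdot)=0$ at date $k$. The discounted cashflow is a function $Z$ of the node with values in $[0,1]$. Its Snell envelope is given by
$$Y^*=\max\{Z,\Pi Y^*\},$$
and the price is $Y^*(x_0)$.

All functions below are bounded and measurable, and all constants in $O(\cdot)$ are absolute. We write $\nu(g)=\int g\,d\nu$, and $[g]_c$ denotes $g$ clipped to $[-c,c]$.

**Definition 2.1.** A *call* chooses $x_0$ or a node of an earlier trajectory, simulates an independent trajectory from there to date $k$, and displays the cashflows along it. An algorithm may be randomized and adaptive. It knows $k$, and learns about the model only through calls. Let $N(k,\varepsilon)$ be the least $N$ for which some algorithm, using at most $N$ calls, estimates $Y^*(x_0)$ within $\varepsilon$ with probability at least $2/3$ in every model with horizon $k$.

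Thus outer trajectories and inner trajectories of all orders are counted.

**Theorem 2.2.** *There is an absolute constant $C$ such that, as $\varepsilon\to0$,*
$$2^{(1/4-o(1))\log_2^2(1/\varepsilon)}\ \le\ \sup_k N(k,\varepsilon)\ \le\ \exp\big(\log^C(1/\varepsilon)\big).$$
*The upper bound is achieved by an algorithm that selects at most one node of each trajectory for further calls.*

*Remark 2.1.* The upper bound extends, with a larger $C$, to nonnegative cashflows whose pathwise maximum has second moment at most one. Truncation at $2/\varepsilon$ changes the price by at most $\varepsilon/2$, and one then rescales.

## 3 Pricing by scenario selection

### 3.1 The selection rule and a representation of the Snell envelope

Rounding $Z$ down to a multiple of $1/n$ changes the price by at most $1/n$. In this section we therefore assume that $Z$ takes values in $\{0,1/n,\dots,1\}$, where $n\ge40$.

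**Definition 3.1.** A *selection from $x$* simulates one trajectory from $x$, draws $\ell$ uniformly from $\{1,\dots,n\}$, and selects the last node of the trajectory ($x$ included) at which $Z\ge\ell/n$. Let $Rg(x)$ be the expected value of $g$ at the selected node, where the value is zero if there is no such node.

The kernel $R$ is sub-Markov, and one call gives one sample from it. Let $w(x)$ be the probability that a selection from $x$ selects $x$ itself. By the Markov property,
$$Rg=\sum_{t=0}^k\Pi^t(wg),\qquad\text{so that}\qquad u=Rg\iff u=\Pi u+wg.\tag{1}$$
The rule is sufficient for pricing because waiting can only be costly when the present cashflow may never be reached again.

**Proposition 3.2.** *We have $Y^*=R\varphi^*$ for a function $0\le\varphi^*\le n$ that vanishes on $\{Y^*>Z\}$.*

*Proof.* Let $p(x)$ be the probability that all later cashflows are smaller than $Z(x)$. If $Z(x)>0$, the level $\ell=nZ(x)$ shows that $w(x)\ge p(x)/n$. Waiting for the next cashflow of at least $Z(x)$ gives $\Pi Y^*\ge Z(1-p)$. Hence
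$$Y^*-\Pi Y^*=(Z-\Pi Y^*)^+\le Zp\le nw.$$
Take $\varphi^*=(Y^*-\Pi Y^*)/w$, with $0/0=0$, and apply (1). □

We will use the following comparison principle repeatedly.

**Lemma 3.3.** *Let $u=R\varphi$ and $u'=R\varphi'$. Let $c\ge0$ be a constant and $r\ge0$ a function. If $\varphi-\varphi'\le r$ on $\{u-u'>c\}$, then $u-u'\le c+Rr$.*

*Proof.* By (1), $d=(u-u'-c)^+$ satisfies $d\le\Pi d+wr$. Iterate this inequality. □

### 3.2 Policy evaluation and policy iteration

For functions $q\ge0$ and $a$, let $H_qa$ be the solution $h$ of
$$h=R\big(q(a-h)\big).\tag{2}$$
By (1), this means $h=\pi a+(1-\pi)\Pi h$ with $\pi=wq/(1+wq)$. So $H_qa$ is the value of the policy that stops with probability $\pi$ and then collects $a$. In particular, $H_q$ is a sub-Markov kernel. We want to compute it from few nested applications of $R$.

**Definition 3.4.** A *circuit of depth $D$* is a recipe, independent of the model, that builds at most $2^D$ functions in $D$ layers from inputs bounded by $2^D$. Each new function has the form $Rg$ or $F(g_1,\dots,g_r)$, with arguments from earlier layers. Here $F:\mathbb R^r\to\mathbb R$ is bounded by $2^D$ and is $2^D$-Lipschitz for the $\ell^1$ norm. One of the functions is the output.

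Sums and products of functions with known bounds fit this definition after clipping the arguments. Errors will be measured with
$$\nu=\sum_{r\ge0}2^{-r}\delta_{x_0}R^r,\qquad\text{for which}\qquad \delta_{x_0}\le\nu,\quad\nu(1)\le2,\quad\nu R\le2\nu.\tag{3}$$
The next theorem is the core of the upper bound. It is proved in Appendix A.

**Theorem 3.5.** *For each integer $j\ge2$ there is a list of $\exp(j^{O(1)})$ circuits of depth $j^{O(1)}$ with the following property. For every model and all inputs $0\le q\le2^j$ and $|a|\le2^j$, the output $h$ of at least one of them satisfies $\nu(|h-H_qa|)\le2^{-j}$.*

We now reduce optimal stopping to $O(\log^2n)$ policy evaluations. The scheme is Newton's method for an exponential penalty that is tightened slowly. Maximum norm control of Newton steps for exponential terms is familiar from matrix scaling [8], and entropy regularized policy iteration for Bermudan options is studied in [10].

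Put $\Lambda=\log n$ and
$$\lambda_m=\max\Big\{4\Big(1-\frac1{40\Lambda}\Big)^m,\ n^{-2}\Big\},\qquad f_m(u)=\min\Big\{\exp\Big(\frac{Z-u}{\lambda_m}\Big),\ 2n\Big\}.$$
Since $f_m$ is continuous and nonincreasing in $u$, backward induction in (1) gives a unique solution $v_m$ of $v_m=Rf_m(v_m)$. Define
$$u_0=0,\qquad q_m=f_m(u_m)/\lambda_m,\qquad u_{m+1}=H_{q_m}(u_m+\lambda_m).\tag{4}$$

**Proposition 3.6.** *We have $|u_m|\le2n$ for all $m$. For some $m_*=O(\Lambda^2)$ that depends only on $n$,*
$$\lambda_{m_*}=n^{-2},\qquad|u_{m_*}-v_{m_*}|\le n^{-8},\qquad|v_{m_*}-Y^*|\le2/n.$$

*Proof.* On $\{Y^*-v_m>\lambda_m\Lambda\}$ we have either $\varphi^*=0$, or $Y^*=Z$ and $f_m(v_m)\ge n\ge\varphi^*$. On $\{v_m-Y^*>\lambda_m\Lambda\}$ we have $f_m(v_m)\le1/n$. Lemma 3.3 gives
$$-\lambda_m\Lambda\le v_m-Y^*\le\lambda_m\Lambda+1/n.\tag{5}$$
In particular $s_m=(Z-v_m)/\lambda_m\le\Lambda$. Hence $f_m(v_m)=\exp(s_m)\le n$ and $0\le v_m\le n$.

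Let $m,m'$ be any two indices. Where $\exp(s_m)-\exp(s_{m'})>n^{-3}$, we have $s_{m'}<s_m$ and $|s_m|\le3\Lambda$. At such nodes
$$v_m-v_{m'}=\lambda_{m'}s_{m'}-\lambda_ms_m\le3\Lambda|\lambda_m-\lambda_{m'}|.$$
By Lemma 3.3 and symmetry,
$$|v_m-v_{m+1}|\le3\lambda_m/40+n^{-3}\le\lambda_m/10.$$

Suppose $|u_m-v_m|\le\lambda_m/2$. This holds for $m=0$, because $0\le v_0\le\exp(1/4)$. Then the cap $2n$ is not active in $f_m(u_m)$. Put $y=(u_m-v_m)/\lambda_m$ and $\rho=\lambda_m(\exp(y)-1-y)$. Then
$$f_m(v_m)=q_m(u_m+\lambda_m+\rho-v_m),$$
so $v_m-u_{m+1}=H_{q_m}\rho$. Since $0\le\rho\le0.3|u_m-v_m|$,
$$\sup|u_{m+1}-v_m|\le0.3\sup|u_m-v_m|.$$
Therefore $|u_{m+1}-v_{m+1}|\le\lambda_m/4\le\lambda_{m+1}/2$, and the induction continues. After $O(\Lambda^2)$ steps $\lambda_m$ and $v_m$ are constant. Another $O(\Lambda)$ steps and (5) finish the proof. □

### 3.3 On the implementation

We do not know which circuits of Theorem 3.5 suit the given model. The algorithm therefore tries all of them, and turns each result into an upper bound.

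**Step 1:** Put $n=\lceil10/\varepsilon\rceil$ and round the cashflow. Write $f=f_{m_*}$ and $v=v_{m_*}$.

**Step 2:** Let $j=\lceil(7m_*+8)\log_2n\rceil$. Replace each of the first $m_*$ evaluations in (4) by a circuit from Theorem 3.5, followed by clipping at $2n$. Do so in all possible ways. For each resulting function $\tilde u_{m_*}$ put
$$\varphi=f(\tilde u_{m_*}),\qquad U=R\varphi+R|\varphi-f(R\varphi)|.$$
This gives a list $\mathcal U$ of $\exp(\Lambda^{O(1)})$ circuits of depth $D=\Lambda^{O(1)}$ with the single input $Z$.

**Step 3:** For each $U\in\mathcal U$ compute $\mathrm{Est}(U,x_0)$ by the following recursion, where $M$ is specified below.

- $\mathrm{Est}(Z,x)=Z(x)$.
- $\mathrm{Est}(F(g_1,\dots,g_r),x)=F(\mathrm{Est}(g_1,x),\dots,\mathrm{Est}(g_r,x))$.
- For $\mathrm{Est}(Rg,x)$, make $M$ selections from $x$ and average independent values $\mathrm{Est}(g,y)$ at the selected nodes $y$. An empty selection contributes zero.

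**Step 4:** Return the smallest of the estimates.

*Proof of the upper bound in Theorem 2.2.* On $\{v>R\varphi\}$ we have $f(v)-\varphi\le f(R\varphi)-\varphi$. So $U\ge v$ for every $U\in\mathcal U$, by Lemma 3.3.

Next we show that one of these bounds is tight. For $h=H_qa$ and $\tilde h=H_{\tilde q}\tilde a$, Lemma 3.3 gives
$$|h-\tilde h|\le R\big|q(a-\tilde a)+(q-\tilde q)(\tilde a-\tilde h)\big|.$$
The map $u\mapsto f_m(u)/\lambda_m$ is bounded by $2n^3$ and is $2n^5$-Lipschitz. Choose at each step a circuit that is accurate for the current inputs. By (3),
$$\nu(|\tilde u_{m+1}-u_{m+1}|)\le n^7\nu(|\tilde u_m-u_m|)+2^{-j}.$$
Hence $\nu(|\tilde u_{m_*}-v|)\le3n^{-8}$. Since $f$ is $2n^3$-Lipschitz, we obtain in turn
$$\nu(|\varphi-f(v)|)=O(n^{-5}),\qquad\nu(|R\varphi-v|)=O(n^{-5}),\qquad\nu(|\varphi-f(R\varphi)|)=O(n^{-2}).$$
Thus $\min_UU(x_0)=v(x_0)+O(n^{-2})$.

Let $\epsilon_l$ be the largest mean absolute error of $\mathrm{Est}$ over all nodes and the first $l$ layers. Every estimate is bounded by $2^D$, so
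$$\epsilon_l\le4^D\epsilon_{l-1}+2^DM^{-1/2}.$$
For a suitable $M=2^{O(D^2)}n^2|\mathcal U|^2$ we get $\epsilon_D\le1/(3n|\mathcal U|)$. By Markov's inequality, all final estimates are then within $1/n$ of their targets with probability at least $2/3$.

The total error is at most $4/n+O(n^{-2})\le\varepsilon$ for small $\varepsilon$. The number of calls is at most $|\mathcal U|(2M+2^D)^D=\exp(\Lambda^{O(1)})$. Every trajectory is used for a single selection. □

## 4 Lower bounds

The hard examples hide a parity that affects the price but is difficult to detect from last passage times.

Fix $d\ge1$ and put $p=2^{-d}$. The *hidden chain* has states $(\ell,b,s)$, where the level $\ell\in\{0,\dots,d\}$ is counted modulo $d+1$ and $b,s\in\{\pm1\}$. It starts in $(0,1,s_0)$. In each step it is killed with probability $p$. Otherwise it moves to $(\ell+1,b',sb')$, where $b'$ is an independent fair sign.

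The cashflow is $1/2$ while the chain is alive. After the chain is killed in $(\ell,b,s)$, the cashflow stays at $1/2+r$, where
$$r=-\tfrac12\ \text{ if }b=-1,\qquad r=\tfrac18\ \text{ if }(\ell,b,s)=(d,1,1),\qquad r=0\ \text{ otherwise}.$$

**Lemma 4.1.** *The optimal stopping value is $1/2$ if $s_0=-1$, and at least $1/2+4^{-d}/16$ if $s_0=1$.*

*Proof.* Add $p/4$ to the cashflow in the live states with $b=s=1$. Checking the cases $b=-1$, $b=s=1$ and $(b,s)=(1,-1)$ shows that the result is a supermartingale. This proves the first claim. For $s_0=1$, stop when $b=-1$ or after $d+1$ steps. The gain over $1/2$ is $(1-p)^d2^{-d}p/8\ge4^{-d}/16$. □

Consider the following *token game*. A player starts with one token, which carries the state $(0,1,s_0)$. In a query he picks any of his tokens, and the chain is run from its state until it is killed. He receives an additional token that carries the state in which this happened. He is shown its *label* $(\ell,b)$, and also $s$ if $\ell=d$. In particular he learns $r$.

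**Lemma 4.2.** *After $N$ queries, the laws of the player's observations under $s_0=1$ and $s_0=-1$ differ by at most $N((d+1)p)^d$ in total variation.*

*Proof.* Join each new token to the queried one by an edge. Call the edge *open* if the chain made at most one move. Across an open edge, the new sign $s$ is determined by the old sign and the two labels. Across a closed edge it is an independent fair sign.

We may generate the new label first, and then decide by an independent uniform variable whether the edge is open. An open edge keeps the level or raises it by one. The number of moves is geometric, so given that the level is raised by one, the edge is open with probability $1-(1-p)^{d+1}\le(d+1)p$.

Use the same randomness for both values of $s_0$. The observations agree until a token of level $d$ is joined to the initial token by an open path. We bound the probability that this first happens at query $i$.

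Fix a path $\gamma$ from the initial token to token $i$, specified by query numbers and labels and ending at level $d$. Let $A_\gamma$ be the event that $\gamma$ is the ancestry of token $i$, and that no earlier token of level $d$ lies on $\gamma$ or is joined to $\gamma$ by open edges outside $\gamma$. On $A_\gamma$, changing the uniform variables of $\gamma$ changes no sign shown before query $i$, and hence no choice of the player up to that query. So $A_\gamma$ is independent of these variables, and
$$P(A_\gamma,\ \gamma\text{ is open})\le((d+1)p)^dP(A_\gamma).$$
A first connection at query $i$ implies one of the events on the left. The events $A_\gamma$ are disjoint. Sum over $\gamma$ and $i$. □

An algorithm may restart at any date, so it seems stronger than the player. We show in Appendix B that a suitable arrangement of the dates removes this advantage.

**Proposition 4.3.** *Suppose $N(k,4^{-d}/100)\le N$ for all $k$. Then some player with $N$ queries makes a binary decision whose probabilities under $s_0=1$ and $s_0=-1$ differ by at least $1/4$.*

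*Proof of the lower bound in Theorem 2.2.* Take $d=\lfloor\log_4(1/(100\varepsilon))\rfloor$. By Lemma 4.2 and Proposition 4.3,
$$\sup_kN(k,\varepsilon)\ge\tfrac14\,2^{d^2}(d+1)^{-d}.\qquad\square$$

The holder of an option cannot select dates in hindsight. The next example shows that Theorem 2.2 has no analogue for him, so pre-information as in [3] keeps its role in exercise decisions.

**Example 4.4.** Let $\vartheta=\infty$ with probability $1/2$, and otherwise let $\vartheta$ be uniform on $\{1,\dots,k-1\}$. The state at date $i$ records whether $\vartheta>i$, $\vartheta=i$ or $\vartheta<i$. The cashflow is $0$ after $\vartheta$, it is $1$ at date $k$ if $\vartheta=\infty$, and it is $1/2$ otherwise. The price is $3/4$.

Suppose the holder sees only cashflows and makes at most $N$ calls, from nodes already realized or simulated. Up to date $\vartheta$ he acts as he would for $\vartheta=\infty$, unless he makes a call from the realized node of date $\vartheta$. Condition on his run for $\vartheta=\infty$. If this run stops before $k$, he earns at most $1/2$. Otherwise he earns at most $1/2+N/(4(k-1))$ in expectation. So losing at most $1/8$ requires $N\ge(k-1)/2$.

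## A Proof of Theorem 3.5

Fix $q$ and put
$$Q=H_q,\qquad L=\mathrm{Id}-Q,\qquad Gg=g+R(qg),\qquad\mu(g)=\nu(R(qg)),\qquad\|g\|=\mu(|g|).$$
Equation (2) gives $Qg=R(qLg)$ and $QGg=R(qg)$. Hence
$$GL=LG=\mathrm{Id},\qquad\mu(Lg)=\nu(Qg)\ge0\quad\text{for }g\ge0.\tag{6}$$
Lemma 3.3, applied to $R(qg)$, gives a maximum principle: for $g\ge0$ and a constant $T\ge0$,
$$Gg\le T\text{ on }\{g>0\}\quad\Longrightarrow\quad Gg\le T\text{ everywhere}.\tag{7}$$

A circuit can apply $G$ but not $L$, and our task is to approximate $La$. If $a-Gg$ is uniformly small, then $g$ is close to $La$. We will halve the size of the residual repeatedly. When $G$ is too large for this to be done in few steps, we split the problem into pieces on which $G$ is smaller.

Let $x'$ be drawn from $Q(x,\cdot)$, with the missing mass sent to a cemetery where all functions vanish. Put $\Gamma g(x)=E(g(x')-g(x))^2$. We begin with a discrete form of Kato's inequality.

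**Lemma A.1.** *Let $c>0$ and $A=\{|g|>c\}$. Then*

1. $\mu(1_{\{g>c\}}Lg)\ge0$ *and* $\|L(g-c)^+\|\le2\|1_{\{g>c\}}Lg\|$;
2. $\|L[g]_c-1_{A^c}Lg\|\le\mu(1_A\operatorname{sgn}(g)Lg)$;
3. $0\le\mu(\Gamma g)\le2\mu(gLg)$.

*Proof.* By convexity, $\kappa=1_{\{g>c\}}Lg-L(g-c)^+$ is nonnegative. By (6), $\mu(\kappa)\le\mu(1_{\{g>c\}}Lg)$. This proves 1. For 2, apply the same two facts to $g$ and $-g$ in the identity $[g]_c=g-(g-c)^++(-g-c)^+$. For 3, use $\Gamma g=2gLg-L(g^2)$ and (6). □

The next lemma bounds the cost of splitting. Its constant does not depend on the number of parts.

**Lemma A.2.** *Let $\theta_1,\dots,\theta_r$ be functions with values in $[0,\pi/2]$, and put*
$$\kappa_0=\prod_{l\le r}\cos^2\theta_l,\qquad\kappa_i=\sin^2\theta_i\prod_{l<i}\cos^2\theta_l\quad(1\le i\le r).$$
*If $|a|\le\Delta$ and $\tau=\Delta\sum_i\|L\theta_i\|$, then*
$$\sum_{i=0}^r\|L(\kappa_ia)-\kappa_iLa\|=O\big(\tau+\sqrt{\tau\|La\|}\big).$$

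*Proof.* Consider the unit vector $\bigotimes_i(\cos\theta_i,\sin\theta_i)$ as a function of $\theta\in\mathbb R^r$. Its first derivative in a direction $h$ has Euclidean norm $|h|$, and its second has norm at most $\sqrt3|h|^2$. The $\kappa_i$ are sums of its squared coordinates over disjoint sets. So the corresponding derivatives of $(\kappa_i)_i$ have $\ell^1$ norms at most $2|h|$ and $6|h|^2$.

Write $\delta g=g(x')-g(x)$. At the cemetery, where $a=0$, give $\kappa_i$ its value at $\theta=0$. Then
$$L(\kappa_ia)-\kappa_iLa=-a\,E\delta\kappa_i-E(\delta a\,\delta\kappa_i).$$
By Taylor's formula and Cauchy–Schwarz, the absolute values of these terms sum to at most
$$\Delta\sum_i\big(2|L\theta_i|+3\Gamma\theta_i\big)+2\Big(\Gamma a\sum_i\Gamma\theta_i\Big)^{1/2}.$$
Integrate, and use $\mu(\Gamma\theta_i)\le\pi\|L\theta_i\|$ and $\mu(\Gamma a)\le2\Delta\|La\|$ from Lemma A.1. □

Let $J$ be a sufficiently large integer. Call a construction *admissible* if it is a circuit of depth $J^{O(1)}$ whose recipe depends on the model and the inputs only through $J^{O(1)}$ bits. Listing all values of these bits gives $\exp(J^{O(1)})$ circuits. Both lemmas remain true when $\mu$ is multiplied by a positive constant, and we use this freedom next.

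**Proposition A.3.** *Suppose $G1\le2^J$ and $|a_0|\le2^J$, and put $e=La_0$. Suppose $\mu$ is scaled so that $\|e\|=1$, and that $\mu(1)\le2^{2J}$. Let $0\le\omega\le2^{J+2}$ satisfy $\mu(\omega)\le2$. Then an admissible construction from $q,a_0,\omega$ gives functions $\Psi$ and $0\le g\le1$ with*
$$\mu(\omega g)=O(J^{-4}),\qquad\|e-\Psi\|\le\tfrac14+O(J)\,\mu(|e|g).$$

Here $\omega$ is a guess for $|e|$. Either $\Psi$ approximates $e$, or $g$ shows where the guess is too small.

*Proof.* Put $B=J^5$ and $K=J^{25}$. We maintain a finite family of *pieces* $(\chi,a,\psi,\Delta,T)$. Each consists of three functions and two positive numbers, with
$$\chi\ge0,\qquad|a|\le\Delta,\qquad|\psi|\le B,\qquad G\sigma\le T,\quad\text{where }\sigma=\chi\omega.$$
A sum without an index runs over the pieces under consideration. Over the whole family, $\sum\chi=1$. The *defect* of a piece is
$$\xi=La-\chi e+\sigma\psi,$$
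and $\Xi=\sum\|\xi\|$ is the total defect. We start with the single piece $(1,a_0,0,2^J,2^{2J+2})$, for which $\Xi=0$.

A piece is *active* if $\Delta>2^{-2J-4}$, and *long* if $T>K^8\Delta$. One *round* replaces each active piece by a piece with $\Delta$ halved. From a long piece it may also split off up to $4K^5$ pieces with $T$ replaced by $2T/3$. Hence no active piece remains after $O(J)$ rounds.

We will construct each round so that, provided $\Xi=O(J)$ at its start:

- **(a)** $\Xi$ grows by at most $2\mu(|e|g')+O(J^{-4})$, where $0\le g'\le1$ is a constructed function with $\mu(\omega g')=O(J^{-4})$;
- **(b)** $\mu(\omega(1-\sum\chi^2))$ grows by at most $2J^{-5}$.

By (a), $\Xi$ grows by at most $3$ per round, so the proviso holds throughout.

*Step 1: A bounded substitute for $G$.* For an active piece and $|f|\le2B$ we define functions $D(f)$ and $c(f)$. If the piece is not long, let $D(f)=G(\sigma f)$ and $c(f)=0$.

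If it is long, put $W_i=2BT\cdot0.99^i$, and let $I=O(J)$ be the first index with $W_I\le K\Delta$. For $i<I$ define
$$S_0=G(\sigma f),\qquad S_i'=S_i-\frac{G(\sigma S_i)}{10T},\qquad S_{i+1}=[S_i']_{W_{i+1}}.$$
Then put
$$c_i=\frac1{10T}\sum_{l<i}S_l,\qquad c(f)=c_I,\qquad D(f)=S_I+K^3\Delta c_I.$$
We have $|S_i|\le W_i$ and $|c_i|\le20B$. Let $\zeta_i=LS_i-\sigma(f-c_i)$. Then $\zeta_0=0$ and $LS_i'=\sigma(f-c_{i+1})+\zeta_i$. Lemma A.1(2) gives
$$\|\zeta_{i+1}\|\le\|\zeta_i\|+44B\,\mu\big(\sigma1_{\{|S_i'|>0.99W_i\}}\big).\tag{8}$$

Clipping can occur only on sets where $G$ is smaller. Indeed, on $A=\{S_i'>0.98W_i\}$ we have $S_i>0.88W_i$ and $G(\sigma S_i)<0.2TW_i$. Therefore, on $A$,
$$1.88\,W_i\,G(\sigma1_A)\le G(\sigma(S_i+W_i))\le1.2\,TW_i.$$
By (7),
$$G(\sigma1_A)\le2T/3\quad\text{everywhere}.\tag{9}$$
The same holds with $-S_i'$ in place of $S_i'$.

*Step 2: An attempt to halve the residual.* On all active pieces run the projected gradient iteration
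$$\psi^0=\psi,\qquad a^t=a-D(\psi^t-\psi),\qquad\psi^{t+1}=[\psi^t+K^{-19}a^t/\Delta]_B,\qquad0\le t<K^{21}.$$
The attempt *fails* if, for some $t$ and $i$, the computation of $D(\psi^t-\psi)$ has
$$\sum\mu\big(\sigma1_{\{|S_i'|>0.99W_i\}}\big)>K^{-5}.$$
Only long pieces with $i<I$ contribute to this sum.

*Step 3: Splitting after a failure.* Fix a failing $t$ and the smallest $i$ for this $t$. By symmetry in the sign, we may assume that
$$M(y)=\sum\mu\big(\sigma1_{\{S_i'>yW_i\}}\big)$$
satisfies $M(0.99)>K^{-5}/2$. Divide $[0.98,0.99]$ into $J^6$ equal intervals. We have $M\le2$ and $(1+J^{-5})^{J^6}>4K^5$. So one of the intervals, say $[y,y']$, satisfies
$$M(y)\le(1+J^{-5})M(y').$$

On each contributing piece, let $\theta$ be the function of $S_i'$ that is $0$ below $yW_i$, is $\pi/2$ above $y'W_i$, and is linear in between. By Lemma A.1(1), inequality (8), the minimality of $i$ and $W_i>K\Delta$,
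$$\sum\Delta\|L\theta\|=O(J^6/K)\big(BM(y)+BJK^{-5}\big)=O(J^{-13})M(y').\tag{10}$$
Set aside the piece $(\chi\sin^2\theta,a\sin^2\theta,\psi,\Delta,2T/3)$ for the next round. It is a valid piece by (9). Replace the original piece by $(\chi\cos^2\theta,a\cos^2\theta,\psi,\Delta,T)$. Then repeat Step 2 on the active pieces not set aside.

On these pieces, each failure lowers $\sum\mu(\sigma)$ by at least $M(y')$. So the numbers $M(y')$ of one round sum to at most $2$, and there are at most $4K^5$ failures.

A split raises $1-\sum\chi^2$ by $2\chi^2\sin^2\theta\cos^2\theta\le\chi1_{\{0<\theta<\pi/2\}}$. After integration against $\omega\,d\mu$, one failure thus contributes at most $M(y)-M(y')\le J^{-5}M(y')$. This proves (b).

Apply Lemma A.2 once to each piece present at the start of the round, using all its functions $\theta$ together. By (10), $\sum\tau=O(J^{-13})$. Also $\sum\|La\|\le\Xi+1+2B=O(J^5)$. By Cauchy–Schwarz, all splits of the round together raise $\Xi$ by $O(J^{-4})$.

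*Step 4: The successful attempt.* Write $D^t=D(\psi^t-\psi)$, $c^t=c(\psi^t-\psi)$ and
$$\zeta^t=LD^t-\sigma(\psi^t-\psi-c^t).$$
On a long piece $\zeta^t=\zeta_I+K^3\Delta Lc_I$, and on the other pieces $\zeta^t=0$. Long pieces have $K^3\Delta/T<K^{-5}$, and (8) gives $\sum\|LS_i\|=O(B)$ for each $i$. Using (8) also for $\zeta_I$, we obtain
$$\sum\|\zeta^t\|=O(BJK^{-5}).\tag{11}$$

Let $\delta$ now denote the difference between two iterates. Then $\sigma\delta\psi=L\delta D-\delta\zeta+\sigma\delta c$, and $\mu(\delta D\,L\delta D)\ge0$ by Lemma A.1(3). On a long piece, $|\delta D|=O(BK^3\Delta)$ and
$$\delta c\,\delta D=\frac{\delta D\,(\delta D-\delta S_I)}{K^3\Delta}\ge-\frac\Delta K.$$
On the other pieces $\delta c=0$. Together with (11), these facts give the approximate monotonicity
$$\sum\mu(\sigma\,\delta\psi\,\delta D)/\Delta\ge-O(1/K).\tag{12}$$

Let a bar denote the average over $t$. We use the standard gradient estimate [15] at each node. Since $|a^t|\le K^9\Delta$, for $|z|\le B$ we have
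$$(\psi^{t+1}-z)^2\le(\psi^t-z)^2+2K^{-19}(\psi^t-z)a^t/\Delta+K^{-20}.$$
Sum over $t$ with $z=Bs$, where $s=\operatorname{sgn}\bar a$. This gives $B|\bar a|\le\overline{\psi a}+\Delta/K$. Moreover, $\overline{\psi a}-\bar\psi\bar a$ is the average of $-\frac12\delta\psi\,\delta D$ over all pairs of iterates. By (12),
$$\sum\mu\big(\sigma|\bar a|(B-s\bar\psi)\big)/\Delta=O(1/K).$$
The integrand is nonnegative. So for $A'=\{|\bar a|>\Delta/4\}$,
$$\sum\mu\big(\sigma1_{A'}(B-s\bar\psi)\big)=O(1/K).\tag{13}$$

Averaging the definitions gives
$$L\bar a=\chi e-\sigma\bar\psi+\sigma\bar c+\xi-\bar\zeta.\tag{14}$$
On a long piece, $K^3\Delta\bar c=a-\bar a-\bar S_I$. Hence, on every piece, $s\bar c\le1/K$ everywhere, and $|\bar c|\le1/K$ outside $A=\{|\bar a|>\Delta/2\}$.

By Lemma A.1(1), $\mu(1_{A'}sL\bar a)\ge0$. Insert (14) and use (11) and (13). This yields
$$B\sum\mu(\sigma1_{A'})\le1+\Xi+O(1/K)=O(J).\tag{15}$$

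The new piece is $(\chi,[\bar a]_{\Delta/2},\bar\psi,\Delta/2,T)$. By Lemma A.1(2) and (14), the norm of its defect is at most
$$\begin{aligned}
&\mu(1_AsL\bar a)+\|1_{A^c}(\sigma\bar c+\xi-\bar\zeta)\|+\|1_A(\chi e-\sigma\bar\psi)\|\\
&\qquad\le\|\xi-\bar\zeta\|+2\mu(1_A\chi|e|)+\mu\big(\sigma1_A(B-s\bar\psi)\big)+\mu(\sigma)/K.
\end{aligned}$$
The old defect enters with coefficient one, so errors only add up over the rounds.

Let $g'=\sum\chi\min\{1,(4|\bar a|/\Delta-1)^+\}$. Then $\sum\chi1_A\le g'\le\sum\chi1_{A'}$. Now (11), (13), (15) and Step 3 prove (a).

*Step 5: Conclusion.* When no active piece remains, put $\Psi=\omega\sum\chi^2\psi$. Then
$$e-\Psi=\sum\chi(La-\xi)+\Big(1-\sum\chi^2\Big)e.$$
Every piece has $|La|\le2^{-2J-3}$, so the first sum has norm at most $1/8+\Xi$. Let $g$ be the average of $1-\sum\chi^2$ and the $O(J)$ functions $g'$. Both asserted estimates follow from (a) and (b).

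There are $J^{O(1)}$ successive operations and at most $(4K^5+1)^{O(J)}$ pieces. All bounds and Lipschitz constants are at most $\exp(J^{O(1)})$. The recipe depends on the model and the inputs only through the outcome of each attempt and, after a failure, through $t$, $i$, the sign and the interval. These choices are common to all pieces. So the construction is admissible. □

*Proof of Theorem 3.5.* Take $J\ge2j+3$ sufficiently large, with $J=O(j)$. We have $|La|\le2^{j+1}$, $\mu(1)\le2^{j+1}$ and $G1\le1+2^j$.

Let $\Phi$ be a constructed approximation of $La$ with $|\Phi|\le2^{j+1}$; initially $\Phi=0$. Put $a_0=a-G\Phi$, so that $|a_0|\le2^J$ and $e=La_0=La-\Phi$. Suppose $\|e\|>2^{-j}$. We show how to halve $\|e\|$. Rescale $\mu$ so that $\|e\|=1$; then $\mu(1)\le2^{2J}$.

We find a good guess $\omega$ by multiplicative weights [2]. Put
$$\omega_0=2^{-2J},\qquad\omega_{r+1}=\min\{\omega_r(1+g_r),\ 2^{J+2}\},\qquad0\le r<J^3,$$
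where $\Psi_r$ and $g_r$ come from Proposition A.3 with $\omega=\omega_r$. Inductively, $\mu(\omega_r)\le1+O(1/J)\le2$, so the proposition applies each time.

At a node where $\omega_r\le2^{J+1}$, the update raises $\log_2\omega_r$ by at least $g_r$. At all other nodes $|e|\le\omega_r$. Hence
$$\sum_r\mu(|e|g_r)\le3J+2+\sum_r\mu(\omega_rg_r)=O(J).$$
For some $r$ we therefore have $\mu(|e|g_r)=O(J^{-2})$, and so $\|e-\Psi_r\|\le1/2$. Replacing $\Phi$ by $[\Phi+\Psi_r]_{2^{j+1}}$ at least halves the error.

After $O(j)$ repetitions, $\|La-\Phi\|\le2^{-j}$ in the original scaling. Since $H_qa=R(qLa)$, the output $h=R(q\Phi)$ satisfies
$$\nu(|h-H_qa|)\le\|La-\Phi\|\le2^{-j}.$$
The choices of $r$ and the number of repetitions take $J^{O(1)}$ bits, so the whole construction is admissible. □

## B Proof of Proposition 4.3

We use Ramsey's theorem to make the algorithm insensitive to the numerical values of dates. This device appears in Yao [14] and, for randomized stopping rules, in Correa et al. [9].

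*The model.* Take a rooted ordered tree of depth $h$ in which every inner vertex has $\beta$ children. List the vertices in depth-first order: a vertex comes first, followed by the subtrees of its children one after another. Assign increasing dates $t(v)\in\{1,\dots,k-1\}$ in this order, and let $\mathcal D$ be the set of these dates.

The process starts at the root with hidden state $(0,1,s_0)$. It stays at a vertex $v$ up to and including date $t(v)$, and then makes a transition. With probability $1-\eta$ the transition is *idle*, meaning that the hidden state is unchanged. Otherwise the hidden chain makes one step. Unless it is killed, the process moves to a uniformly chosen child. At a leaf it is killed with $r=0$. Cashflows are as in Section 4.

Choose $\eta$ small, and then $\beta$ and $h$ large, depending only on $N$ and $d$. We can arrange that $|\mathcal D|\ge2^N$. By Lemma 4.1, we can also arrange that the prices are $1/2$ for $s_0=-1$ and at least $1/2+4^{-d}/32$ for $s_0=1$. Finally, we can arrange that for any way of making $N$ calls, the following event has probability at least $0.99$:

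> $(*)$ No trajectory reaches a leaf. The first $N+1$ transitions of each call from a live node are idle, and the first of them leads to a child not visited before.

Indeed, the failure probability is at most $N/(\eta ph)+N(N+1)\eta+N^2/\beta$. None of this depends on the dates.

Take an algorithm for horizon $k$, and let it decide whether its estimate exceeds $1/2+4^{-d}/64$. The probabilities of this decision under the two signs differ by at least $1/3$. As the *answer* to a call we show the killing date and $r$, which determine the cashflows.

We may assume that exactly $N$ calls are made, and none from a node after killing. Regard each trajectory as extended back to date $0$. The first call starts at the root. Every later call consists of an earlier trajectory and a date $j\ge1$ not exceeding its killing date. For a fixed random seed, the calls and the decision are functions of the answers. Extend these functions to all sequences of answers, subject to the same constraints.

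*Choice of the dates.* Fix a small $\delta$ with $1/\delta$ an integer. Consider a set of $2N+2$ dates, identified with their ranks. For every sequence of answers with dates in this set, record the chosen trajectories, the positions of the chosen dates relative to the set, and the decision. This record is a function of the seed, with values in a finite set that depends only on $N$.

Colour the set of dates by the law of its record, using finitely many colours, so that laws of equal colour are within $\delta$ in total variation. By Ramsey's theorem, for large $k$ there is a set $\mathcal D'$ of any prescribed size whose $(2N+2)$-subsets all have the same colour. Choose $\mathcal D\subset\mathcal D'$ with at least $1/\delta+2N+2$ points of $\mathcal D'$ before, between and after its points. To compare smaller sets, we pad them with the largest points of $\mathcal D'$.

Fix a sequence of answers with dates in $\mathcal D$. For a call at date $j$, let $t<j\le t'$ be the neighbouring killing dates seen so far, with $t=0$ if there is no smaller one. The call is *early* if $j$ is at most the first point of $\mathcal D'$ after $t$. It is *late* if $j$ exceeds the last point of $\mathcal D'$ before $t'$.

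For a given call and given neighbours $t<t'$, the probability of $j\in(u,u']$ is the same up to $\delta$ for all $u<u'$ in $\mathcal D'\cap(t,t')$. There are $1/\delta$ disjoint intervals of this kind, so each such probability is at most $2\delta$. Hence all calls are early or late, except with probability $2N^2\delta$.

The *type* of a call consists of the chosen trajectory, the first trajectory killed at $t'$, and whether the call is early. Apply the colouring to the killing dates, their successors in $\mathcal D'$, and $\min\mathcal D'$. It follows that the joint law of the types and the decision changes by at most $\delta$ if the killing dates are replaced by other dates of $\mathcal D$ in the same order.

*Removing the dates.* An early call restarts from the first vertex of the chosen trajectory whose date exceeds $t$. A late call restarts from its first vertex with date at least $t'$. Define a modified experiment in which the restart vertex is always determined from the type in this way, with every call that is not early treated as late. In this experiment, show the algorithm fictitious killing dates from $\mathcal D$ in the correct order. They can be assigned online by repeated bisection.

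For fixed types and answers, the probability of a run is the product of a factor from the seed and a factor from the model. For runs whose calls are all early or late, the model factor is the same as in the modified experiment, and the seed factors differ by $O(N^2\delta)$. For fixed types the model factors sum to at most one over all answers, and the number of type sequences depends only on $N$. So, for small $\delta$, the decision probabilities of the two experiments differ by at most $0.01$.

*The player.* On $(*)$, the simulated trajectories form a tree that branches only at restart vertices. Consider a call, and let $z$ be the killing vertex with date $t$ if the call is early, and with date $t'$ otherwise. An early call with $t=0$ restarts at the root. In the other cases the depth-first order leaves two possibilities.

- If $z$ lies on the chosen trajectory, the call restarts at $z$ or at its child on that trajectory. In the latter case $z$ is an earlier restart vertex.
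- Otherwise, the call restarts at the child, on the chosen trajectory, of the vertex where the path to $z$ branches off.

So every restart vertex is the root, a killing vertex, or a child of an earlier restart vertex. By induction, a vertex of the last kind is among the first $N$ new vertices of some call. By $(*)$, it carries the hidden state from which that call started.

The player can therefore imitate the modified experiment. He represents each call by a path of $N+1$ new vertices, attached to its restart vertex at a uniformly random position among the existing children. The first $N$ of them carry the token of the restart vertex. The last stands for the killing vertex and carries the token obtained from one query. This tree gives him the order of the killing dates and the restart vertex for every type, and the queries give him the values $r$.

His simulation can be coupled to agree with the modified experiment on $(*)$. His decision probabilities under the two signs thus differ by at least $1/3-0.04>1/4$. □

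## References

[1] AmaniHamedani, A., Aouad, A., Işık, S., Kesselheim, T., Saberi, A. (2026) Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829.

[2] Arora, S., Hazan, E., Kale, S. (2012) The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, **8**, 121–164.

[3] Bender, C., Kolodko, A., Schoenmakers, J. (2005) Enhanced policy iteration for American options via scenario selection. WIAS Preprint 1071.

[4] Broadie, M., Cao, M. (2008) Improved lower and upper bound algorithms for pricing American options by simulation. *Quantitative Finance*, **8**, 845–861.

[5] Cetin, S., Chen, Y., Goldberg, D. A. (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[6] Chen, Y., Goldberg, D. A. (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227; also titled *Polynomial time algorithm for optimal stopping with fixed accuracy*.

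[7] Chung, K. L. (1973) Probabilistic approach in potential theory to the equilibrium problem. *Annales de l'Institut Fourier*, **23**, 313–322.

[8] Cohen, M. B., Mądry, A., Tsipras, D., Vladu, A. (2017) Matrix scaling and balancing via box constrained Newton's method and interior point methods. *Proceedings of FOCS 2017*.

[9] Correa, J., Dütting, P., Fischer, F., Schewior, K. (2019) Prophet inequalities for i.i.d. random variables from an unknown distribution. *Proceedings of EC 2019*.

[10] Frikha, N., Li, L., Chee, D. (2025) An entropy regularized BSDE approach to Bermudan options and games. arXiv:2509.18747.

[11] Jambulapati, A., Shiragur, K., Sidford, A. (2018) Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices. arXiv:1812.06295.

[12] Kolodko, A., Schoenmakers, J. (2006) Iterative construction of the optimal Bermudan stopping time. *Finance and Stochastics*, **10**, 27–49.

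[13] Wang, R., Du, S. S., Yang, L. F., Kakade, S. M. (2020) Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527.

[14] Yao, A. C. (1981) Should tables be sorted? *Journal of the ACM*, **28**, 615–628.

[15] Zinkevich, M. (2003) Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML 2003*.
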